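# ELASTIC COLLISIONS AS A UNIVERSAL APPROXIMATOR: ONE BOLTZMANN KERNEL FOR SMOOTH FLOWS WITH A CONVEX ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct, in each dimension $d\ge2$, one smooth microreversible kernel for binary elastic collisions whose hydrodynamics approximates every smooth system of conservation laws with a strictly convex entropy. The system is selected by a pointwise equilibrium lift of the initial data and is read off through velocity moments. Lift and moments depend on the system, on a bounded family of smooth periodic solutions over a finite time, and on the tolerance. The solution and its entropy are reproduced within that tolerance as the Knudsen number tends to zero, for spatially mollified collisions whose range vanishes faster. Conversely, for locally solvable systems, such an approximation forces the convex function to be an entropy. At a suitable fixed Knudsen number, the local Boltzmann equation with the same kernel approximates smooth solutions of a class of entropy-dissipating viscous balance laws, including compressible Navier–Stokes–Fourier. It also follows scalar entropy solutions from smooth data past shocks. Finite stochastic jump transformers inherit the approximation of the fields in a weak norm. The kernel has additional collision invariants and is not Galilean invariant, and we give no bound on the size of the construction.

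## 1 INTRODUCTION

We study which macroscopic equations can be produced by free flight and reversible elastic collisions. The question comes from the stochastic jump transformer (Anonymous, 2026; SJT below), a network whose tokens interact through random pair jumps. SJT proves universality for unconstrained jumps. Separately, it shows that elastic jumps with symmetric rates conserve momentum and energy and obey an H-theorem. It then proposes these constrained layers as reusable components for macroscopic physics: lift a field to a kinetic density, evolve the density, and take moments. The lift, the fluid limit, the removal of the spatial mollifier, and neural approximation uniform in the Knudsen number are left open there.

The constraints appear to leave little freedom. For the usual cross sections, the hydrodynamic limit is the Euler system of a monatomic ideal gas, and the cross section affects only the transport coefficients. One might therefore expect a learned elastic law to produce this one system. We show that it can approximate any smooth system

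$$\partial_tu+\sum_{j=1}^d\partial_jF_j(u)=0,\qquad u(t,x)\in\Omega\subset\mathbb R^m,\quad x\in\mathbb T^d, \tag{1}$$

that has a strictly convex entropy, as long as the solution stays smooth. The particles are identical and have no internal states. The additional freedom comes from setting the rate of most collisions to zero.

**Related work.** The Euler limit of the Boltzmann equation before shocks is classical (Caflisch, 1980). Lachowicz & Pulvirenti (1990) obtain it from stochastic particles, and Pulvirenti & Simonella (2026) survey such limits. Entropy-based closures and particle systems with several conserved quantities lead to equations with a convex entropy (Levermore, 1996; Tóth & Valkó, 2003), the class of Godunov (1961) and Friedrichs & Lax (1971). Our problem is the inverse one.

The closest results are the relaxation and BGK representations of general systems (Jin & Xin, 1995; Bouchut, 1999; Aregba-Driollet & Natalini, 2000), which also underlie the learned equilibria of NeurDE (Lara Benitez et al., 2025). In those models the target flux is written into the relaxation operator, the kinetic unknown is in general vector valued, and the kinetic entropy is adapted to the target. Here the unknown is one probability density, the operator is Boltzmann's, and the entropy is $\int f\log f$. Prescribed equilibria need not be compatible with any H-theorem (Yong & Luo, 2003). Additional collision invariants are usually treated as a defect of discrete velocity models (Bobylev & Vinerean, 2008); we use them to carry the fields. Universality has been studied for other dynamics, including bimolecular chemistry (Soloveichik et al., 2010), potential wells (Tao, 2017), and reaction–diffusion equations (Cotler & Rubinfien, 2026).

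**Results.** Theorem A gives one kernel whose hydrodynamic regime approximates the smooth solutions of every system (1) with a strictly convex entropy. Theorem A′ shows that the entropy condition is necessary for locally solvable systems, when the H-functional is required to track the convex function. Theorem B treats viscosity and sources at a fixed Knudsen number. Theorem C transfers the approximation to finite networks.

### 1.1 Reversible elastic collisions

Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $dn$ be the uniform probability on $S^{d-1}$. A collision sends $(v,w)$ to

$$v'=v-((v-w)\cdot n)n,\qquad w'=w+((v-w)\cdot n)n. \tag{2}$$

A *reversible rate* is a bounded continuous function $\lambda\ge0$ with $\lambda(v,w,n)=\lambda(w,v,n)=\lambda(v',w',n)$.

Fix a smooth even probability density $\beta$ supported in the unit ball. Put $\beta_\ell=\ell^{-d}\beta(\cdot/\ell)$ for $0<\ell\le1/4$, and let $\beta_0$ be the Dirac mass. For a probability density $f(x,v)$ write $\rho=\int f\,dv$, $\rho_\ell=\beta_\ell*\rho$, and $\mathcal N(x,y)=1+\ell\rho_\ell(x)+\ell\rho_\ell(y)$. At Knudsen number $\varepsilon$, the gas solves

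$$(\partial_t+v\cdot\nabla_x)f(x,v)=\frac1\varepsilon\int\frac{\beta_\ell(x-y)}{\mathcal N(x,y)}\,\lambda(v,w,n)\big[f(x,v')f(y,w')-f(x,v)f(y,w)\big]\,dn\,dw\,dy. \tag{3}$$

For $\ell=0$ this is the Boltzmann equation. For $\ell>0$ it is the continuous-depth equation of the elastic SJT block. The factor $\mathcal N$ saturates the rate at high density, as in the approximation scheme of DiPerna & Lions (1989). For $\ell>0$ and the data below, (3) has a unique global solution, and $H(f)=\int f\log f$ satisfies $H(f_t)\le H(f_0)$ (Appendix D.1).

### 1.2 Lifting and decoding

Throughout, $\Omega$ is open and convex, the fluxes $F_j$ are smooth, and $\eta:\Omega\to\mathbb R$ is smooth with $\nabla^2\eta>0$. It is an *entropy* for (1) if there are functions $Q_j$ with $dQ_j=\nabla\eta\cdot dF_j$.

An *encoding* for $\lambda$ has four parts:

- a bounded open set $W\subset\mathbb R^d$ such that $v,w\in W$ and $\lambda(v,w,n)>0$ imply $v',w'\in W$;
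- a *lift*, which is a smooth map $u\mapsto\mathcal M(u,\cdot)\in L^\infty(W)$ whose values are positive probability densities;
- a bounded *decoder* $q:W\to\mathbb R^m$;
- a unit of entropy $k_B>0$.

A *collision invariant* is a function with $\varphi(v)+\varphi(w)=\varphi(v')+\varphi(w')$ for all collisions in $W$ of positive rate. In an *equilibrium encoding*, $q$ and every $\log\mathcal M(u,\cdot)$ are collision invariants.

Given a macroscopic solution $u$ on $[0,T]$, start (3) from $f_0(x,v)=\mathcal M(u_0(x),v)$. The error measures both the field and the entropy:

$$\mathcal E(u)=\sup_{t\le T}\left\{\Big\|\int qf_t\,dv-u_t\Big\|_{L^1(\mathbb T^d)}+\Big|k_B\big[H(f_t)-H(f_0)\big]-\int\big[\eta(u_t)-\eta(u_0)\big]dx\Big|\right\}. \tag{4}$$

A *bounded family* is a set of smooth solutions on one $[0,T]\times\mathbb T^d$, with values in one compact subset of $\Omega$ and with each derivative uniformly bounded.

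## 2 WHICH CONSERVATION LAWS CAN ELASTIC COLLISIONS REPRESENT?

**Theorem A (Hydrodynamic universality).** *For each $d\ge2$ there is a reversible rate $\lambda_*$, smooth with bounded derivatives, with the following property. Let (1) be a system of any size $m$ with entropy $\eta$, let $\mathcal S$ be a bounded family of its solutions, and let $\theta>0$. There are an equilibrium encoding for $\lambda_*$ and a constant $C$, both independent of $\varepsilon$ and $\ell$, such that*

$$\sup_{u\in\mathcal S}\mathcal E(u)\le\theta+C\Big(\varepsilon+\frac\ell\varepsilon\Big)^{1/2},\qquad 0<\ell\le\varepsilon\le\tfrac14. \tag{5}$$

*For $\ell=0$ the same bound holds for as long as the solution of (3) remains bounded.*

**Interpretation.** The lift sees the datum at one point, the decoder is linear and local, and neither depends on time. All interaction between different parts of the flow is carried out by the gas. The decoded fields are conserved in every collision. No smallness of the solutions is assumed, and the mollifier is removed together with the mean free path, for example with $\ell=\varepsilon^2$. The theorem covers the shallow water equations and the Euler equations with any smooth thermodynamically stable equation of state, away from vacuum.

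**Why additional invariants are needed.** If the decoder is $(1,v,|v|^2/2)$, the identity $\operatorname{tr}\int v\otimes v\,f=\int|v|^2f$ forces the pressure to be $2/d$ times the internal energy density. Other equations of state therefore require other observables.

**How the approximation is realized.** The construction has four steps.

1. We split the Godunov potentials of (1) into convex potentials attached to $2d$ beams of fixed velocity. This splitting is taken from vector BGK models.
2. We approximate each beam potential, with its derivatives, by the logarithm of a finite partition function. A beam now consists of particles carrying lattice charges.
3. We encode each charge by antipodal pairs of velocities on a small sphere around the beam velocity. Every exchange of charge between two beams becomes an exactly elastic collision.
4. We thicken the velocities to balls and smooth the rate. A relative entropy estimate controls the result. Its Gronwall constant depends only on the marginals of the collision measure, so it is unaffected by the concentration of the kernel.

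**The converse.** Call (1) *locally solvable* if every trigonometric polynomial with values in $\Omega$ is the datum of a smooth solution for a short time. This holds if the fluxes are real analytic or the system is symmetrizable hyperbolic.

**Theorem A′ (The entropy condition is necessary).** *Let (1) be locally solvable. Suppose that for each smooth solution $u$, the error $\mathcal E(u)$ can be made arbitrarily small by some choice of reversible rate, encoding, and $\varepsilon,\ell>0$. Then $\eta$ is an entropy for (1).*

Thus a locally solvable system and a strictly convex function $\eta$ can be approximated in the sense of (4) exactly when $\eta$ is an entropy. In that case $\lambda_*$ suffices.

## 3 DISSIPATION: VISCOSITY, SOURCES, AND SHOCKS

Collisions that change the total charge produce dissipation. Consider

$$\partial_tu+\sum_j\partial_jF_j(u)=\operatorname{div}\big(K(u)\nabla_x[\nabla\eta(u)]\big)+S(u), \tag{6}$$

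where $\eta$ is an entropy for (1), and $S$ and $K$ are smooth. Let $\Pi$ be the orthogonal projection onto a fixed subspace $\mathbb P\subset\mathbb R^{m\times d}$, possibly zero. We assume

$$\nabla\eta(u)\cdot S(u)\le0,\qquad K(u)=\Pi K(u)\Pi,\qquad p\cdot K(u)p>0\quad(0\ne p\in\mathbb P). \tag{7}$$

The linear map $K(u)$ need not be symmetric.

**Theorem B (Dissipative systems).** *Assume (7), let $\mathcal S$ be a bounded family of solutions of (6), and let $\theta>0$. For the rate $\lambda_*$ of Theorem A there are an encoding, a Knudsen number $\varepsilon>0$, and $\ell_0>0$ with the following property. For all $0\le\ell\le\ell_0$ and $u\in\mathcal S$, equation (3) has a bounded solution on $[0,T]$, and $\mathcal E(u)\le\theta$. If a component of $S$ vanishes identically, the same component of $q$ is a collision invariant.*

This includes the local Boltzmann equation $\ell=0$, with no assumption on its solution. It also includes the inviscid case $K=0$, $S=0$. The lift here is not an equilibrium.

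**Navier–Stokes–Fourier.** Let $U$ be the fluid velocity and $\Theta$ the temperature. The last components of $\nabla\eta$ are $U/\Theta$ and $-1/\Theta$. The viscous stress is symmetric. The stress and the heat flux depend on derivatives only through the symmetric gradient of $U/\Theta$ and the gradient of $1/\Theta$. With positive viscosities and conductivity, the usual entropy production formula gives (7) for $\mathbb P=\{0\}\times\mathrm{Sym}_d\times\mathbb R^d$. For identically zero bulk viscosity, use trace-free symmetric matrices.

**Corollary (Past shocks).** *Let $m=1$, $\Omega=\mathbb R$, $\eta=u^2/2$, and $T<\infty$. The conclusion of Theorem B holds for the entropy solutions of (1) issued from any bounded subset of $C^\infty(\mathbb T^d)$.*

In particular, the H-functional of the gas records the entropy dissipated in the shocks.

## 4 REALIZATION BY FINITE NETWORKS

Algorithm 1 of SJT acts on $N$ tokens $(x_i,v_i)$ through $L$ layers. Each layer streams the tokens for a time $T/L$, draws a uniform matching and independent directions $n$, and applies (2) to each pair with probability $1-e^{-aT/L}$. The intensity $a$ is the output of one attention module shared by all layers.

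**Theorem C (Neural rates and finite particle systems).**

*(i) In Theorem A, after the system, $\mathcal S$, and $\theta$ are fixed, $\lambda_*$ can be replaced by a finite ReLU network averaged over exchange and reversal. This network is independent of $\varepsilon$ and $\ell$.*

*(ii) In Theorem A or B, fix $\varepsilon,\ell>0$ with $\sup_{\mathcal S}\mathcal E\le2\theta$. There is an attention module, symmetric under exchange and reversal at fixed context, such that for all sufficiently large $N$ and $L$, with tokens drawn independently from $f_0$,*

$$\sup_{u\in\mathcal S}\ \mathbb E\sup_{t\le T}\ \sup_{\|\varphi\|_\infty,\ \mathrm{Lip}\,\varphi\le1}\Big|\frac1N\sum_{i=1}^N\varphi(x_i(t))\,q(v_i(t))-\int\varphi u_t\,dx\Big|\le3\theta .$$

*Every accepted jump conserves momentum, energy, and all collision invariants of $\lambda_*$ on $W$.*

## 5 PERSPECTIVE: WHAT PHYSICAL STRUCTURE COSTS

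For smooth solutions of conservation laws, exact elasticity and microscopic reversibility impose only the entropy condition. The kinetic route proposed in SJT therefore reaches the whole Godunov class, to any tolerance.

These are representation results. They give no useful bound on the number of velocities, tokens, or layers, and they say nothing about training. The passage from one kernel per target to a single kernel is a separability argument, in which different targets occupy different regions of velocity space. Finally, $\lambda_*$ depends on $v$ and $w$ separately and is not rotation invariant. We do not know whether Theorem B holds for a Galilean invariant, isotropic kernel.

## REPRODUCIBILITY STATEMENT

Appendices A–E contain the proofs. The outside results used are standard local theory and Sobolev calculus for symmetric hyperbolic systems, Bernstein approximation, Kuznetsov's estimate for the Corollary, and the particle limit of SJT for Theorem C(ii). There are no experiments.

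## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It has not been independently or formally verified.

## A MACROSCOPIC SYSTEMS IN POTENTIAL FORM

We reduce Theorems A and B to systems

$$\partial_t\nabla\psi_0(\alpha)+\sum_{j=1}^d\partial_j\nabla\psi_j(\alpha)=S(\alpha),\qquad\alpha\in\mathbb R^m. \tag{8}$$

The *field* of (8) is $\nabla\psi_0(\alpha)$, and its *entropy* is $\alpha\cdot\nabla\psi_0-\psi_0$. Call the coefficients *admissible* if $\psi_0$ is smooth and uniformly convex on $\mathbb R^m$, if $\psi_1,\dots,\psi_d\in C_c^\infty$, and if

$$S=\sum_{\gamma\in\Gamma}s_\gamma\,\gamma,\qquad 0\le s_\gamma\in C_c^\infty(\{\alpha:\gamma\cdot\alpha<0\}), \tag{9}$$

for a finite, possibly empty, set $\Gamma\subset\mathbb Z^m\setminus\{0\}$.

**Lemma A.1 (Global potentials).** *Let $\eta$ be an entropy for (1), and let $\mathcal U\subset\Omega$ be compact. There are admissible potentials such that, for $u$ near $\mathcal U$ and $\alpha=\nabla\eta(u)$, the field is $u$, the entropy is $\eta(u)$, and $\nabla\psi_j(\alpha)=F_j(u)$.*

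*Proof.* Since $\Omega$ is convex, there are finitely many closed balls $|u-u_i|\le R_i$ whose intersection $\mathcal U'$ lies in $\Omega$ and contains $\mathcal U$ in its interior. Let $h$ be smooth and convex, zero on $(-\infty,0]$, with $h'>0$ on $(0,\infty)$, and affine near $+\infty$. The convex function $G=\sum_ih(|u-u_i|^2-R_i^2)$ vanishes on $\mathcal U'$. Its Hessian is bounded, and is uniformly positive outside any neighborhood of $\mathcal U'$.

Take $\chi_0\in C_c^\infty(\Omega)$ equal to one near $\mathcal U'$. For large $C$, the function $\chi_0\eta+CG$ has a bounded, uniformly positive Hessian and equals $\eta$ on $\mathcal U'$. Let $\psi_0$ be its Legendre transform. Near $\nabla\eta(\mathcal U)$ set $\psi_j=\alpha\cdot F_j(u)-Q_j(u)$, so that $d\psi_j=F_j\cdot d\alpha$, and then cut off. □

**Lemma A.2 (Strictly dissipative sources).** *Let $S$ be smooth near a compact set $\mathcal A$, with values in a coordinate subspace $V$, and suppose $\alpha\cdot S(\alpha)<0$ on $\mathcal A$. Then $S$ agrees on $\mathcal A$ with a source (9) for which $\Gamma\subset V$.*

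*Proof.* Fix $\alpha_0\in\mathcal A$. Choose a basis of $V$ whose vectors are close to $S(\alpha_0)$ and have mean $S(\alpha_0)$. Perturb it to rational vectors and clear denominators. This gives a basis of integer vectors $\gamma$ with $\gamma\cdot\alpha_0<0$, in which $S(\alpha_0)$ has positive coordinates. Both properties persist near $\alpha_0$. A finite partition of unity gives (9). □

The next lemma handles two perturbations: an error in the coefficients, and a relaxation of the viscous flux in the manner of Cattaneo (1948) and Yong (2014). For $p\in\mathbb P$, consider

$$\partial_t\nabla\tilde\psi_0(\alpha)+\sum_j\partial_j\nabla\tilde\psi_j(\alpha)+\operatorname{div}p=\tilde S(\alpha),\qquad\tau\partial_tp+\Pi\nabla_x\alpha=-R(\alpha)p. \tag{10}$$

Write $\|\cdot\|_s$ for the norm of $H^s(\mathbb T^d)$.

**Lemma A.3 (Stability).** *Let $s>d/2+1$ be an integer, and let $\mathcal A_0\subset\operatorname{int}\mathcal A$ with both sets compact. Let $\psi_j,S,R$ be smooth near $\mathcal A$, with $\nabla^2\psi_0>0$ and $p\cdot Rp>0$ for $0\neq p\in\mathbb P$. Suppose $(\bar\alpha,\bar p)$ takes values in $\mathcal A_0\times\mathbb P$ and solves (10) with coefficients $\psi_j,S$ and $\tau=0$. Suppose $\bar\alpha,\nabla_x\bar\alpha,\partial_t\bar\alpha,\bar p,\partial_t\bar p$ are bounded by $A$ in $C([0,T];H^s)$.*

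*Let smooth $\nabla\tilde\psi_j,\tilde S$ be within $\delta$ of $\nabla\psi_j,S$ in $C^{s+2}(\mathcal A)$. For small $\delta\ge0$ and $\tau>0$, the solution of (10) with datum $(\bar\alpha(0),0)$ exists on $[0,T]$, and*

$$\|\alpha-\bar\alpha\|_s^2+\tau\|p-\bar p\|_s^2\le C(\tau+\delta^2).$$

*The thresholds and $C$ depend on $(\bar\alpha,\bar p)$ only through $A$. If $\mathbb P=\{0\}$, one may take $\tau=0$.*

*Proof.* The system is symmetric hyperbolic. It has a local $H^s$ solution, which continues while its $H^s$ norm is bounded and $\alpha$ stays in a compact subset of $\operatorname{int}\mathcal A$ (Majda, 1984, Chapter 2). Put $a=\alpha-\bar\alpha$, $b=p-\bar p$, $A_j=\nabla^2\tilde\psi_j(\alpha)$, and $\partial_0=\partial_t$. Then

$$\sum_{j=0}^dA_j\partial_ja+\operatorname{div}b=\tilde S(\alpha)-S(\bar\alpha)-\sum_{j=0}^d\big[A_j-\nabla^2\psi_j(\bar\alpha)\big]\partial_j\bar\alpha,$$

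$$\tau\partial_tb+\Pi\nabla_xa+R(\alpha)b=-\tau\partial_t\bar p-[R(\alpha)-R(\bar\alpha)]\bar p.$$

Work on an interval where $\|a\|_s$ is below a small fixed constant, and set $e=\|a\|_s+\delta+\tau$. Both right sides have $H^s$ norm at most $Ce$. Hence $\|\partial_ta\|_{s-1}\le C(e+\|b\|_s)$.

For a multi-index $|I|\le s$, let $E_I=\int\partial^Ia\cdot A_0\partial^Ia+\tau|\partial^Ib|^2$. Apply $\partial^I$ to the equations and test with $(\partial^Ia,\partial^Ib)$. The terms $\operatorname{div}b$ and $\Pi\nabla_xa$ cancel, because $b\in\mathbb P$. Using the symmetry of the $A_j$ and the commutator bound $\|[\partial^I,g]h\|_0\le C\|g\|_s\|h\|_{s-1}$, we get

$$E_I'+c\|\partial^Ib\|_0^2\le Ce\,(\|a\|_s+\|b\|_s)+C\mathbf 1_{I\ne0}\|b\|_{s-1}\|b\|_s .$$

By interpolation, the last product is at most an arbitrarily small multiple of $\|b\|_s^2$ plus a constant times $\|b\|_0^2$. Sum over $I$ with a large weight on $I=0$, and use Young's inequality. The sum $E$ satisfies $E'\le C(E+\delta^2+\tau^2)$ and $E(0)\le C\tau$. Gronwall's lemma gives the estimate, and for small $\delta,\tau$ it closes the continuation argument. □

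## B PARTITION FUNCTIONS OF BEAMS

A *beam model of speed $c$* has a charge quantum $\vartheta>0$ and finitely many, at least two, beams $a$. Each beam has:

- a velocity $c_a$ with $|c_a|=c$, distinct from those of the other beams;
- a mass $\mu_a>0$;
- a box of charges $\Lambda_a=\{-L_a,\dots,L_a\}^m$, with $L_a\ge1$;
- positive integer degeneracies $D_a(k)$ for $k\in\Lambda_a$.

Put

$$Z_a(\alpha)=\sum_{k\in\Lambda_a}D_a(k)e^{\vartheta k\cdot\alpha},\qquad M_{a,k}(\alpha)=\frac{\mu_ae^{\vartheta k\cdot\alpha}}{Z_a(\alpha)}.$$

If $\Gamma\ne\emptyset$, the model also has two distinguished beams $o$ and $*$, with $\Gamma\subset\Lambda_o$, and constants $\kappa_{\gamma,k}\ge0$ for $\gamma\in\Gamma$, $k\in\Lambda_*$. The *model system* is (8) with coefficients

$$\tilde\psi_0=\sum_a\mu_a\log Z_a,\qquad\tilde\psi_j=\sum_ac_{a,j}\,\mu_a\log Z_a,\qquad\tilde S=\sum_{\gamma,k}\kappa_{\gamma,k}M_{*,k}(M_{o,0}-M_{o,\gamma})\,\vartheta\gamma. \tag{11}$$

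**Proposition B.1 (Density of beam models).** *Fix admissible coefficients, a closed ball $\mathcal B$, and an integer $r$. For every sufficiently large $c$, there are beam models of speed $c$, with the same $\Gamma$, whose $\nabla\tilde\psi_0,\dots,\nabla\tilde\psi_d,\tilde S$ are arbitrarily close to $\nabla\psi_0,\dots,\nabla\psi_d,S$ in $C^r(\mathcal B)$.*

*Proof.* **Splitting.** Attach to the velocities $\pm ce_j$ the potentials $\phi_{\pm j}=\psi_0/(2d)\pm\psi_j/(2c)$. They are uniformly convex for large $c$. Moreover $\sum_a\phi_a=\psi_0$ and $\sum_ac_{a,j}\phi_a=\psi_j$.

**One potential.** Uniform approximation of convex functions by log-sum-exp functions is known (Calafiore et al., 2020). We also need derivatives. Let $\phi$ be one of the $\phi_a$, and let $0\le\chi_0\in C_c^\infty$ equal one near $\mathcal B$. For $0<\mu\le1$ define

$$\phi^\mu(\alpha)=\mu\log\int\chi_0(y)\exp\frac{\phi(y)+\nabla\phi(y)\cdot(\alpha-y)}{\mu}\,dy.$$

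By Taylor's formula, the numerator equals $\phi(\alpha)-(\alpha-y)\cdot G(\alpha,y)(\alpha-y)$, where $G$ is smooth and uniformly positive definite. Substituting $y=\alpha+\sqrt\mu z$ gives

$$\phi^\mu=\phi+\tfrac m2\mu\log\mu+\mu\log I_\mu,\qquad I_\mu(\alpha)=\int\chi_0(\alpha+\sqrt\mu z)\,e^{-z\cdot G(\alpha,\alpha+\sqrt\mu z)z}\,dz.$$

On $\mathcal B$, the function $I_\mu$ is bounded below uniformly in $\mu$. Every $\alpha$-derivative of its integrand is bounded by a fixed polynomial times a fixed Gaussian in $z$. Thus $\nabla\phi^\mu-\nabla\phi=O(\mu)$ in $C^r(\mathcal B)$.

Fix a small $\mu$ and take it as the mass of all $2d$ beams. Each of the following changes to the integral defining $\phi^\mu$ can be made arbitrarily small in $C^{r+1}(\mathcal B)$. First replace it by a Riemann sum, which is a positive combination of exponentials of linear functions of $\alpha$. Next make the slopes rational, so that those of all beams lie in one lattice $\vartheta\mathbb Z^m$. Finally give positive rational weights to all points of a box containing these lattice indices and $\Gamma$, with tiny weights at the new points. Clearing the denominators of the weights changes the logarithm by a constant. This proves the proposition when $\Gamma=\emptyset$.

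**The source.** Let $o$ be one of the beams just constructed. The difference $M_{o,0}-M_{o,\gamma}$ is positive where $\gamma\cdot\alpha<0$. Hence

$$h_\gamma=\frac{s_\gamma}{\vartheta(M_{o,0}-M_{o,\gamma})}$$

is nonnegative, smooth, and compactly supported. Regard it as a smooth function on $[0,1]^m$ of the variables $y_i=(1+e^{-\vartheta\alpha_i})^{-1}$. Add a beam $*$ with a new velocity of length $c$ and with $D_*(k)=\prod_i\binom{2L_*}{L_*+k_i}$. Then

$$\frac{D_*(k)M_{*,k}}{\mu_*}=\prod_{i=1}^m\binom{2L_*}{L_*+k_i}y_i^{L_*+k_i}(1-y_i)^{L_*-k_i}.$$

Let $\kappa_{\gamma,k}$ be $D_*(k)/\mu_*$ times the value of $h_\gamma$ at $y_i=(L_*+k_i)/(2L_*)$. Then $\sum_k\kappa_{\gamma,k}M_{*,k}$ is the tensor Bernstein polynomial of $h_\gamma$. Bernstein polynomials of a smooth function converge with all derivatives, so $\tilde S\to S$ in $C^r(\mathcal B)$ as $L_*\to\infty$, independently of $\mu_*$. Fix $L_*$, and then take $\mu_*$ so small that the new beam has a negligible effect on the potentials. □

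## C ELASTIC REALIZATION OF A BEAM MODEL

Fix a beam model and $T,A<\infty$. Let $\mathcal X$ be the set of solutions $\alpha$ of its model system, on intervals $[0,T']\subset[0,T]$, whose $C^2$ norm in $(t,x)$ is at most $A$. Define $\tilde{\mathcal E}(\alpha)$ by (4), using the field and entropy of the model system and a lift $\mathcal M_\alpha$ indexed by $\alpha$.

**Proposition C.1 (Realization).** *For each $\theta>0$ there are a smooth reversible rate $\lambda$ and an encoding with the following properties. The set $W\subset\{||v|-c|<1\}$ is a finite union of balls with disjoint closures, $q$ is constant on each ball, and $v,w,v',w'\in W$ on the support of $\lambda$. A component of $q$ is a collision invariant if that component of every $\gamma\in\Gamma$ is zero. Moreover:*

*(i) If $\Gamma=\emptyset$, the encoding is an equilibrium encoding. With $\varepsilon'=\varepsilon+\ell/\varepsilon$,*
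$$\sup_{\mathcal X}\tilde{\mathcal E}\le\theta+C\big(\sqrt{\varepsilon'}+\varepsilon'\big)$$
*for all $\varepsilon>0$ and $0<\ell\le1/4$, and for $\ell=0$ while the solution is bounded.*

*(ii) If $\Gamma\ne\emptyset$, then at Knudsen number one and for all small $\ell\ge0$, the solutions of (3) exist and are bounded on the whole interval, and $\sup_{\mathcal X}\tilde{\mathcal E}\le\theta$.*

We construct $\lambda$ here and prove the estimates in Appendix D.

### C.1 Sites and collisions

A *label* is a pair $(a,k)$ with $k\in\Lambda_a$. We use two kinds of *reactions* between labels:

$$\text{exchange: }\ (a,k)+(b,k'+e)\to(a,k+e)+(b,k'),\qquad\text{source: }\ (o,0)+(*,k)\to(o,\gamma)+(*,k).$$

Here $a\ne b$, $e$ is a coordinate vector of $\mathbb Z^m$, and $\gamma\in\Gamma$. All choices that stay in the boxes are included.

Multiplying all degeneracies by an integer, and all $\kappa_{\gamma,k}$ by its square, leaves the model system unchanged. We may therefore assume that each $D_a(k)$ is even and as large as needed. Give the label $(a,k)$ exactly $D_a(k)$ *sites*, grouped into pairs $P=\{P^+,P^-\}$. Assign to each reaction four pairs $P_1,\dots,P_4$ carrying its four labels, in the order written, and use no pair twice.

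A *listed collision* $r=(i_1,i_2;i_3,i_4)$ is a quadruple of sites of one of two types:

- $(P_1^+,P_2^+;P_3^+,P_4^+)$ or $(P_1^-,P_2^-;P_3^-,P_4^-)$, for a reaction;
- $(P^+,P^-;\tilde P^+,\tilde P^-)$, for two distinct pairs with the same label.

We call the second type *mixing*; it is the head-on collision of Broadwell (1964). The two collisions of a source reaction are *slow* and have rate $\kappa_r=\kappa_{\gamma,k}/2$. All others are *fast* and have rate $\kappa_r=1/\varepsilon$. In every listed collision the four sites are distinct, $i_1,i_3$ belong to one beam, and $i_2,i_4$ belong to one beam. Put $\mathsf s_r=\mathbf 1_{i_3}+\mathbf 1_{i_4}-\mathbf 1_{i_1}-\mathbf 1_{i_2}$, a vector indexed by sites.

For $\alpha\in\mathcal X$ and a site $i$ with label $(a_i,k_i)$, write $M_i=M_{a_i,k_i}(\alpha(t,x))$. Then $M_{i_1}M_{i_2}=M_{i_3}M_{i_4}$ for every fast collision, and the $M_i$ of beam $a$ sum to $\mu_a$.

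**Lemma C.2 (Currents).** *There are functions $b_r(t,x)$, bounded and Lipschitz in $x$ uniformly over $\mathcal X$, such that*

$$(\partial_t+c_{a_i}\cdot\nabla_x)M_i=\sum_rb_r\,\mathsf s_{r,i}, \tag{12}$$

*and $b_r=\kappa_r(M_{i_1}M_{i_2}-M_{i_3}M_{i_4})$ for slow $r$.*

*Proof.* Let $E$ be the left side of (12) minus the prescribed slow terms. We show that $E$ lies in the span of the fast vectors $\mathsf s_r$. A fixed linear right inverse then defines the fast $b_r$, and the $C^2$ bound on $\alpha$ gives their regularity.

Let $\varphi$ be orthogonal to all fast $\mathsf s_r$. The involution $P^+\leftrightarrow P^-$ permutes these vectors and fixes $E$. To compute $E\cdot\varphi$, we may therefore replace $\varphi$ by its even part. By the mixing collisions, an even $\varphi$ depends only on the label. By the exchange collisions,

$$\varphi(a,k+e)-\varphi(a,k)=\varphi(b,k'+e)-\varphi(b,k')\qquad(a\ne b).$$

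There are at least two beams, so this increment depends only on $e$. Thus $\varphi(a,k)=\varphi_a+\xi\cdot k$ for some $\xi\in\mathbb R^m$.

The sum of $E_i$ over a beam is zero, because $\mu_a$ is constant and slow collisions preserve each beam. Next,

$$\sum_i\vartheta k_iM_i=\nabla\tilde\psi_0,\qquad\sum_ic_{a_i,j}\,\vartheta k_iM_i=\nabla\tilde\psi_j,\qquad\sum_{r\text{ slow}}b_r\sum_i\vartheta k_i\mathsf s_{r,i}=\tilde S.$$

The model system therefore says that $\sum_ik_iE_i=0$. Hence $E\cdot\varphi=0$. □

### C.2 Placing the sites in velocity space

We choose a unit vector $\omega_P$ for each pair. If $P$ belongs to beam $a$, its sites $P^\pm$ receive the velocities $c_a\pm\delta\omega_P$, where $\delta>0$ is small.

For a reaction between beams $a$ and $b$, let $\mathsf e=(c_a-c_b)/|c_a-c_b|$, choose a unit vector $\omega$, and set

$$\omega^\dagger=2(\omega\cdot\mathsf e)\mathsf e-\omega,\qquad\omega_{P_1}=-\omega_{P_2}=\omega,\qquad\omega_{P_3}=-\omega_{P_4}=\omega^\dagger.$$

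In both collisions of this reaction, the total velocity is $c_a+c_b$ before and after. The relative velocity changes from $c_a-c_b\pm2\delta\omega$ to $c_a-c_b\pm2\delta\omega^\dagger$, and these have equal length. Both collisions are therefore elastic. A mixing collision replaces one diameter of a sphere by another, so it is elastic too.

Since $d\ge2$, we can choose the vectors $\omega$ one after another so that the lines $\mathbb R\omega$ and $\mathbb R\omega^\dagger$ are distinct and new. Give new lines to the unassigned pairs as well. For small $\delta$, all sites then have distinct velocities $v_i$. Each listed collision has the form (2), with $n_r=(v_{i_1}-v_{i_3})/|v_{i_1}-v_{i_3}|$.

### C.3 A smooth rate

Choose $0<\delta'\le\delta$ so that the balls $B(v_i,\delta')$ have disjoint closures. Let $W$ be their union and $\mathsf v$ the volume of one ball. Write $v=v_i+\delta'z$, where $z$ lies in the unit ball $\mathbb B$, and let $dz$ be normalized Lebesgue measure on $\mathbb B$. Put $k_B=\sum_a\mu_a$, and on the $i$th ball define

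$$\mathcal M_\alpha=\frac{M_{a_i,k_i}(\alpha)}{k_B\mathsf v},\qquad q=k_B\vartheta k_i,\qquad f_i(x,z)=k_B\mathsf v\,f(x,v_i+\delta'z). \tag{13}$$

Given $\sigma>0$, choose $\chi\in C_c^\infty(\mathbb B)$ with $0\le\chi\le1$ and $\int(1-\chi)\,dz\le\sigma$. We always take $\delta<\min\{1/2,\operatorname{dist}(\operatorname{supp}\chi,\partial\mathbb B)\}$.

For a listed collision $r$, define a measure on triples $(v,w,n)$ as follows. The center $(v+w)/2$ is $(v_{i_1}+v_{i_2})/2+\delta'z$, with $z$ distributed as $\chi\,dz$. Independently, $((v-w)/2,n)$ has a smooth probability law $\pi_r$ concentrated near $((v_{i_1}-v_{i_2})/2,n_r)$. The four velocities $v,w,v',w'$ are then

$$v_{i_\nu}+\delta'(z+\xi_\nu),\qquad\nu=1,\dots,4,$$

where the shifts $\xi_\nu$ do not depend on $z$. Concentrate $\pi_r$ enough that $|\xi_\nu|\le\delta$.

This measure has a smooth compactly supported density. Let $\lambda_r$ be the sum of the four images of that density under the group generated by exchange and reversal. It is a reversible rate. We use (3) with

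$$\frac{\text{rate}}{\text{Knudsen number}}=k_B\mathsf v^2\sum_r\kappa_r\lambda_r. \tag{14}$$

If $\Gamma=\emptyset$, the rate is $\lambda=k_B\mathsf v^2\sum_r\lambda_r$ and the Knudsen number is $\varepsilon$. Otherwise we will fix $\varepsilon$ and take the whole right side as $\lambda$. The assertions of Proposition C.1 about supports and invariants follow from the list of collisions.

For functions $\varphi_i(x,z)$ and a given $r$, let $\varphi_\nu$ denote $\varphi_{i_\nu}$ at velocity coordinate $z+\xi_\nu$. Its position is $x$ for $\nu=1,3$ and $y$ for $\nu=2,4$. Let $\langle\cdot\rangle_r$ denote integration against $\beta_\ell(x-y)\chi(z)\,dx\,dy\,dz\,d\pi_r$, and put $\mathcal T=\partial_t+v\cdot\nabla_x$. The usual symmetrization of (3) has a factor $1/4$, which cancels against the four images in $\lambda_r$. It gives

$$\sum_i\iint\varphi_i\,\mathcal Tf_i\,dx\,dz=\sum_r\kappa_r\Big\langle\frac{f_1f_2-f_3f_4}{\mathcal N}\,(\varphi_3+\varphi_4-\varphi_1-\varphi_2)\Big\rangle_r. \tag{15}$$

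The $\nu$th marginal of $\langle\cdot\rangle_r$ has density $\chi_{r,\nu}(z)=\int\chi(z-\xi_\nu)\,d\pi_r$ with respect to $dx\,dz$. However concentrated $\pi_r$ is,

$$0\le\chi_{r,\nu}\le1,\qquad\int(1-\chi_{r,\nu})\,dz\le\sigma. \tag{16}$$

## D THE RELATIVE ENTROPY ESTIMATE

### D.1 Existence and bounds

Let $\ell>0$ and let $\lambda$ be any reversible rate with an encoding. The collision operator is Lipschitz on bounded sets of nonnegative $L^1$ functions, conserves mass, and has bounded collision frequency. Picard iteration gives a unique global nonnegative solution, with velocities in $W$.

For the H-theorem, consider an explicit collision step of small length $h$. Its output is either marginal of the symmetric pair density

$$\int\big[(1-p)f(x,v)f(y,w)+p\,f(x,v')f(y,w')\big]\,dn,\qquad p=\frac{h\beta_\ell\lambda}{\varepsilon\mathcal N}\le1.$$

By Jensen's inequality and reversibility, the H-functional of this density is at most $2H(f)$. It is also at least twice that of its marginal. So the step does not increase $H$, and free flight preserves $H$. The splitting scheme converges in $L^1$, and lower semicontinuity gives $H(f_t)\le H(f_0)$.

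For the rates of Appendix C, $|w'-v|$ is bounded below on the support, because $v$ and $w'$ lie in different balls. The vector $w'-v$ is the projection of $w-v$ onto $n^\perp$, and $\int dn\int_{n^\perp}\varphi=C_d\int_{\mathbb R^d}\varphi(\zeta)|\zeta|^{-1}d\zeta$. Hence

$$\int\lambda\,f(y,w')\,dw\,dn\le C\rho(y).$$

For $\ell>0$ the gain term is therefore at most $C_{\varepsilon,\ell}\|f\|_\infty$, and $f$ is bounded on finite intervals. For $\ell=0$ the operator is a bounded quadratic map on $L^\infty$, which gives a unique local bounded solution. In both cases a bounded solution stays bounded below on $W$. This justifies the entropy computation below.

Slow collisions require a bound that is uniform in the geometry.

**Lemma D.1 (Uniform bound).** *Fix $\varepsilon$ and $\chi$. If $\delta$ and $\ell\ge0$ are small enough, then for every $\alpha\in\mathcal X$ the solution exists on the whole interval and $f_i\le A_0:=1+\max_a\mu_a$.*

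*Proof.* By (15), $\mathcal Tf_i(x,z)$ is the sum, over all $(r,\nu)$ with $i_\nu=i$, of

$$\mp\kappa_r\iint\chi(z-\xi_\nu)\,\frac{f_1f_2-f_3f_4}{\mathcal N}\,\beta_\ell(h)\,dh\,d\pi_r. \tag{17}$$

The sign is minus for $\nu=1,2$. Each factor $f_{\nu'}$ is evaluated at position $x$ or $x-h$ and at velocity coordinate $z-\xi_\nu+\xi_{\nu'}$. Extending $f_i$ outside $\mathbb B$ by nearest-point projection does not change (17).

The datum is Lipschitz in $(x,z)$, and (17) gives a local solution in that class. While $f_i\le A_0$, we have $\mathcal N=1+O(\ell)$, and (17) is Lipschitz in $(x,z)$ with constant $C_1(1+\max_i\operatorname{Lip}f_i)$. Here $C_1$ depends on $\varepsilon$ and $\chi$, but not on $\delta,\delta',\pi_r,\ell$. The velocity $v_i+\delta'z$ is 1-Lipschitz in $z$. Duhamel's formula and Gronwall's lemma give $\operatorname{Lip}f_i\le C_2$, with the same independence.

Consequently (17) equals $\mp\kappa_r\chi(z)(f_{i_1}f_{i_2}-f_{i_3}f_{i_4})(x,z)+O(\delta+\ell)$. These main terms cancel in the sum over the sites of one beam. Since $|v-c_a|\le2\delta$ in beam $a$,

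$$\Big|(\partial_t+c_a\cdot\nabla_x)\sum_{i:\,a_i=a}f_i\Big|\le C_3(\delta+\ell)\quad\text{a.e.}$$

The sum is initially $\mu_a$, so $f_i\le\mu_a+C_3T(\delta+\ell)$. If $C_3T(\delta+\ell)<1$, the continuation argument closes. □

### D.2 Proof of Proposition C.1

We use the relative entropy method (Dafermos, 1979; Yau, 1991), with square roots of densities as in Saint-Raymond (2009). In this subsection, $C$ depends only on the beam model, its list of collisions, $A$, and $T$. It does not depend on $\varepsilon,\ell,\sigma,\chi,\delta,\delta',\pi_r$. A constant $C_\lambda$ may depend on everything except $\varepsilon$, $\ell$, and the choice of $\alpha\in\mathcal X$. If there are slow collisions, we assume $f_i\le A_0$.

Put $G_i=f_i/M_i$ and

$$\mathcal H(t)=\sum_i\iint M_i\,(G_i\log G_i-G_i+1)\,dx\,dz,\qquad\mathcal H(0)=0.$$

The $M_i$ are bounded above and below, and $(\sqrt G-1)^2\le G\log G-G+1$. With (16), this gives

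$$\big\langle(\sqrt{G_\nu}-1)^2\big\rangle_r\le\iint(\sqrt{G_{i_\nu}}-1)^2\le C\mathcal H. \tag{18}$$

We also use the elementary bound

$$e\,|G-1|\le e^2+2(\sqrt G-1)^2\qquad(0\le e\le1). \tag{19}$$

The chain rule along characteristics gives

$$\mathcal H'=\sum_i\iint\log G_i\;\mathcal Tf_i-\sum_i\iint(G_i-1)\,\mathcal TM_i=:\mathrm I+\mathrm{II}.$$

For each collision write

$$X=G_1G_2,\quad Y=G_3G_4,\quad\Delta=\sqrt X-\sqrt Y,\quad P=M_1M_2,\quad P'=M_3M_4.$$

**The transport term.** By (12), $\mathcal TM_i=\sum_rb_r\mathsf s_{r,i}+O(\delta)$. By (19), the remainder contributes at most $C(\mathcal H+\delta^2)$ to II. The main part is a sum of terms $\pm\iint b_r(G_{i_\nu}-1)$, with the plus sign for $\nu=1,2$.

Replace each such term by $\pm\langle b_r(x)(G_\nu-1)\rangle_r$. This changes the weight $b_r$ to $\chi_{r,\nu}b_r$ or to $\chi_{r,\nu}\,\beta_\ell*b_r$, hence by at most $C(1-\chi_{r,\nu})+C\ell$. By (16) and (19), the cost is at most $C(\mathcal H+\sigma+\ell^2)$. The new terms add up to $\sum_r\langle b_r(G_1+G_2-G_3-G_4)\rangle_r$. Now

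$$G_1+G_2-G_3-G_4=2\Delta+(\sqrt{G_1}-\sqrt{G_2})^2-(\sqrt{G_3}-\sqrt{G_4})^2,$$

and (18) controls the two squares. Therefore

$$\mathrm{II}\le2\sum_r\langle b_r\Delta\rangle_r+C(\mathcal H+\sigma+\delta^2+\ell^2). \tag{20}$$

**The collision term.** By (15), $\mathrm I=\sum_r\kappa_r\langle\mathcal N^{-1}(PX-P'Y)\log(Y/X)\rangle_r$. Applying $\log t\le2(\sqrt t-1)$ to $Y/X$ and to $X/Y$ gives

$$(PX-P'Y)\log\frac YX\le-2P\Delta^2-2(P-P')\sqrt Y\,\Delta. \tag{21}$$

**Fast collisions.** Here $P=P'$ when $x=y$, so $|P-P'|\le C\ell$. Two applications of Young's inequality give

$$\frac{-2P\Delta^2-2(P-P')\sqrt Y\Delta}{\varepsilon\mathcal N}+2b_r\Delta\le\frac{(P-P')^2\,Y}{\varepsilon\mathcal NP}+\frac{\varepsilon\mathcal Nb_r^2}{P}.$$

Conservation of mass gives $\langle\mathcal N\rangle_r\le1+2\ell$. The first term on the right vanishes for $\ell=0$. For $\ell>0$, boundedness of $\lambda_r$ and the change of variables (2) give

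$$\Big\langle\frac Y{\mathcal N}\Big\rangle_r\le C_\lambda\iint\frac{\beta_\ell(x-y)\rho(x)\rho(y)}{\ell\rho_\ell(x)}\,dx\,dy=\frac{C_\lambda}\ell. \tag{22}$$

Each fast collision thus contributes at most $C\varepsilon+C_\lambda\ell/\varepsilon$ to $\mathrm I+2\sum_r\langle b_r\Delta\rangle_r$.

**Slow collisions.** Now $G_i\le C$ and $\mathcal N=1+O(\ell)$. By Lemma C.2, $\kappa_r(P-P')/\mathcal N=b_r+O(\ell)$. After dropping the negative square in (21), the contribution is at most

$$2\big\langle b_r(1-\sqrt Y)\Delta\big\rangle_r+C\ell.$$

Both $|1-\sqrt Y|$ and $|\Delta|$ are at most $C\sum_\nu|\sqrt{G_\nu}-1|$. By (18), the contribution is at most $C(\mathcal H+\ell)$.

**Conclusion.** Adding the estimates and applying Gronwall's lemma, we obtain

$$\sup_t\mathcal H(t)\le C(\sigma+\delta^2+\varepsilon+\ell)+C_\lambda\,\frac\ell\varepsilon. \tag{23}$$

The families $(f_i)$ and $(M_i)$ both have total mass $k_B$. Pinsker's inequality gives $\sum_i\|f_i-M_i\|_{L^1}\le C\sqrt{\mathcal H}$. By (13), $\int qf\,dv=\sum_i\vartheta k_i\int f_i\,dz$, while $\sum_i\vartheta k_iM_i$ is the field of the model system. For the entropy, up to constants independent of time,

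$$k_BH(f)=\mathcal H+\sum_i\iint(f_i-M_i)\log M_i+\sum_i\int M_i\log M_i,\qquad\sum_iM_i\log M_i=\alpha\cdot\nabla\tilde\psi_0-\tilde\psi_0.$$

It follows that $\tilde{\mathcal E}\le C\sup_t(\sqrt{\mathcal H}+\mathcal H)$.

For (i), choose $\sigma$ and then $\delta$ small, and use $\ell\le\sqrt\ell\le\varepsilon'$.

For (ii), choose $\sigma$ and $\varepsilon$ small, and fix $\chi$. Next choose $\delta$ small enough for (23) and Lemma D.1. Choose $\delta'$ and the $\pi_r$, which fixes $C_\lambda$. Finally take $\ell$ small. □

**Remark D.2 (Robustness).** Let $\Gamma=\emptyset$. Let $O$ be the open set of triples $(v,w,n)$ whose four velocities lie in the four balls of a listed collision, up to exchange and reversal. Part (i) remains true for any reversible rate $\hat\lambda\ge\lambda$ that, for $v,w\in W$, vanishes outside $O$. Indeed, the existence and boundedness arguments at the start of Appendix D.1 still apply. The excess $\hat\lambda-\lambda$ adds to I a term with the integrand (21) and with $|P-P'|\le C\ell$. As in (22), this term is at most $C_{\hat\lambda}\ell/\varepsilon$.

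## E PROOFS OF THE MAIN THEOREMS

### E.1 The universal rate

For each $m$ and $\Gamma$, choose a countable set of admissible coefficients that is dense for convergence of all derivatives on compact sets. This is possible because $C^\infty(\mathbb R^m)$ is separable and metrizable. Enumerate, by $\iota=1,2,\dots$, all pairs consisting of one of these coefficient sets and an integer $J\ge1$.

For the $\iota$th pair, Proposition B.1 gives a beam model with error at most $1/J$ in $C^J(\{|\alpha|\le J\})$. Choose its speed to exceed the previous speed by at least $3$. Apply Proposition C.1 with $T=A=J$ and $\theta=1/J$, obtaining $\lambda^\iota$ and $W^\iota$. The sets $W^\iota$ lie in disjoint shells. Choose $t_\iota\in(0,1]$ with $t_\iota\|\lambda^\iota\|_{C^\iota}\le2^{-\iota}$, and set

$$\lambda_*=\sum_\iota t_\iota\lambda^\iota.$$

This is a smooth reversible rate with bounded derivatives. A gas with velocities in $W^\iota$ stays there. It evolves with rate $\lambda^\iota$ at Knudsen number $\varepsilon/t_\iota$.

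Fix an integer $s>d/2+2$.

**Lemma E.1 (Selecting a model).** *Consider admissible coefficients and a family of solutions $\alpha$ of (8) that is bounded in $C([0,T];H^{s+1})$. For every $\theta>0$ there is an index $\iota$, with the same $\Gamma$ and with $1/J\le\theta$, such that the following holds for each $\alpha$ in the family. The $\iota$th model system has a solution in its class $\mathcal X$ with datum $\alpha(0)$. Its field, and its entropy up to a constant, are uniformly within $\theta$ of those of $\alpha$.*

*Proof.* For large $J$, choose a member of the dense set whose $\nabla\psi_j,S$ are within $1/J$ of the given ones in $C^J(\{|\alpha|\le J\})$. Its beam model is within $2/J$. By (8), $\partial_t\alpha$ is bounded in $H^s$. Lemma A.3 with $\mathbb P=\{0\}$ gives model solutions with $\|\tilde\alpha-\alpha\|_s\le C/J$.

Sobolev embedding and the equation bound $\tilde\alpha$ in $C^2([0,T]\times\mathbb T^d)$ independently of $J$. So $\tilde\alpha\in\mathcal X$ for large $J$. On a fixed ball containing all values, $\nabla\tilde\psi_0-\nabla\psi_0=O(1/J)$, and hence $\tilde\psi_0-\psi_0$ is a constant plus $O(1/J)$. This compares the fields and the entropies. □

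### E.2 Theorems A and A′

*Proof of Theorem A.* By Lemma A.1, the functions $\alpha=\nabla\eta(u)$ solve an admissible system with $\Gamma=\emptyset$. Apply Lemma E.1 with tolerance $\theta/4$. Use the $\iota$th encoding, with $\mathcal M(u,\cdot)=\mathcal M_{\nabla\eta(u)}$. Then $\mathcal E\le\tilde{\mathcal E}+3\theta/4$. Proposition C.1(i), at Knudsen number $\varepsilon/t_\iota$, gives (5), because $\varepsilon+\ell/\varepsilon$ is bounded in the stated range. □

*Proof of Theorem A′.* The H-theorem and (4) give $\int\eta(u_t)\le\int\eta(u_0)$ for every smooth solution. Take a trigonometric polynomial $u_0$ that depends only on $x_j$, and differentiate at $t=0$. The integral of the one-form $\nabla\eta\cdot dF_j$ along the loop $u_0$ is then nonnegative. Reversing the loop shows that it is zero. By density it vanishes on every smooth loop in $\Omega$, so the form is exact. □

### E.3 Theorem B and its corollary

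*Proof of Theorem B.* Use the variables of Lemma A.1. Let $R$ be the inverse of $K$ on $\mathbb P$, which satisfies $p\cdot Rp>0$ for $p\ne0$. Put $\bar\alpha=\nabla\eta(u)$ and $\bar p=-K\nabla_x\bar\alpha$. Then (6) is (10) with $\tau=0$.

Apply Lemma A.3 with $\delta=0$ and index $s+1$. For small $\tau$ we obtain solutions $(\alpha,p)$ with data $(\bar\alpha(0),0)$, bounded in $H^{s+1}$, such that

$$\|\alpha-\bar\alpha\|_{s+1}^2+\tau\|p\|_{s+1}^2\le C\tau.$$

Add the scalar $\zeta=1-\tau t$, with $\tau T\le1/2$. In orthonormal coordinates on $\mathbb P$, the triple $(\alpha,p,\zeta)$ solves a system (8) with

$$\Psi_0=\psi_0(\alpha)+\frac\tau2|p|^2+\frac12\zeta^2,\qquad\Psi_j=\psi_j(\alpha)+\alpha\cdot pe_j,\qquad\mathbf S=(S,\,-Rp,\,-\tau).$$

On a compact set containing all its values,

$$(\alpha,p,\zeta)\cdot\mathbf S=\alpha\cdot S-p\cdot Rp-\tau\zeta\le-\tau/2.$$

Lemma A.2 and a cutoff of the $\Psi_j$, $j\ge1$, make this system admissible without changing these solutions. The set $\Gamma$ is nonempty. Its elements vanish in every component in which $S$ vanishes identically.

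The first $m$ components of the field of this system are $\nabla\psi_0(\alpha)=u+O(\sqrt\tau)$. Its entropy is

$$\eta(\nabla\psi_0(\alpha))+\frac\tau2|p|^2+\frac12\zeta^2=\eta(u)+\frac12+O(\sqrt\tau).$$

Fix $\tau$ so that these errors contribute at most $\theta/2$ to (4). Apply Lemma E.1 with tolerance $\theta/8$, and then Proposition C.1(ii) with $\varepsilon=t_\iota$. The lift is $\mathcal M_{(\nabla\eta(u),0,1)}$, and the decoder consists of the first $m$ components of $q$. □

*Proof of the Corollary.* Add the term $\nu\Delta u$ to (1). For fixed $\nu>0$, the maximum principle and parabolic regularity show that the viscous solutions form a bounded family. Kuznetsov's (1976) estimate bounds their $L^1$ distance to the entropy solutions by $C\,\mathrm{TV}(u_0)\sqrt{\nu T}$. All these solutions are uniformly bounded, so the integrals of $u^2/2$ are close as well. Choose $\nu$ small and apply Theorem B with $K=\nu I$. □

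### E.4 Theorem C

*Proof of (i).* Let $\lambda=t_\iota\lambda^\iota$ be the part of $\lambda_*$ used in Theorem A. Its support is a compact subset of the set $O$ of Remark D.2. Choose a continuous function that equals $\|\lambda\|_\infty+2$ on this support and vanishes outside $O$.

Take a compact set $\{|v|^2+|w|^2\le R_0^2\}\times S^{d-1}$ containing $W^2\times S^{d-1}$. It is invariant under exchange and reversal. On this set, approximate the function within $1$ by a ReLU network. Subtract $1$, clip to $[0,\|\lambda\|_\infty]$, and average over exchange and reversal. The result is a reversible rate that dominates $\lambda$ and, for $v,w\in W$, vanishes outside $O$. Remark D.2 applies. □

*Proof of (ii).* We use the bounded-rate case of Theorems E.1 and F.2 of SJT, which states the following. Let a target intensity be bounded, continuous, exchange symmetric, and Lipschitz in the two states and in the context for $W_1$, uniformly in $n$. Then there are uniformly bounded, exchange-symmetric attention modules converging to it uniformly on sets of bounded velocities and bounded $p$th context moment, for a fixed $p>1$. For any such sequence, the empirical law of Algorithm 1 converges to the kinetic solution in $\mathbb E\sup_{t\le T}W_1$ as the module index, $N$, and $L$ tend to infinity jointly. The convergence is uniform over initial laws with a common Gaussian moment bound.

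The intensity $\beta_\ell(x-y)\lambda_*/(\varepsilon\mathcal N)$ satisfies these hypotheses, and our initial laws have velocities in the bounded set $W$. From each module subtract its uniform error over $|v|^2+|w|^2\le R_0^2$ and over contexts with velocities in $W$. Take the positive part and average over reversal. The new modules still converge. On this set they vanish wherever the target does, so the tokens stay in $W$ and every jump preserves the collision invariants.

Finally, $q$ is constant on finitely many balls with disjoint closures. The functions $\varphi(x)q(v)$ are therefore uniformly Lipschitz on $\mathbb T^d\times W$. The $W_1$ convergence and the bound $\mathcal E\le2\theta$ give the claim. □
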